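\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Fc}{\mathcal F}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ds}{\mathcal D^{\rm s}}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Ot}{\tilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\rr}{{\rm r}}
\newcommand{\cc}{{\rm c}}

\title{Decentralized Multi-Agent Bandits with General Function Classes:\\ Logarithmic Communication and the Exponential Price of Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
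We consider $N$ agents on a connected graph who play the same stochastic bandit for $T$ rounds. Known communication-efficient algorithms for this problem rely on linearity or similar structure. We show that no structure is needed. Let $\Fc$ be any finite class of reward functions, let $H=\log|\Fc|$, and let $R^\ast(m)$ be the minimax regret of one agent over $m$ rounds. Our algorithm, DHalve, has network regret $\Ot(HR^\ast(NT/H)+\sqrt{HNT})$ plus a delay term, and it sends only $\Ot(NH)$ bits in total. Both dependences on $H$ are optimal: some classes require $\tilde\Omega(NH)$ bits, and on others the factor $H$ in the regret is lost even with unlimited communication. We then allow arbitrary unknown safety constraints. The same leading regret term, now relative to the best safe single-agent algorithm, is attained with $\Ot(NH\min\{|\Fc|,d_E\})$ bits, where $d_E$ is the eluder dimension. We prove that $\tilde\Omega(N|\Fc|)$ bits can be necessary. Thus safety raises the worst-case cost of cooperation from about $\log|\Fc|$ to about $|\Fc|$ bits per agent.
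\end{abstract}

\section{Introduction}

Agents that face the same unknown environment can learn faster by pooling their observations. Ideally, $N$ agents who play for $T$ rounds would do as well as one agent who plays for $NT$ rounds, and would exchange very few messages. In applications such as robotics or medical trials they must also avoid unsafe actions, without knowing in advance which actions these are.

Amani and Thrampoulidis \cite{AT21} studied these goals for linear bandits on an arbitrary connected network. They gave an algorithm with near-centralized regret, a variant that communicates rarely, and a variant that respects an unknown linear constraint. They left open nonlinear rewards, other kinds of constraints, and time-varying networks.

Linearity is central to their work and to most of its successors, because it provides a small sufficient statistic that can be summed over the network. A general function class has no such statistic. There is also reason to expect that nothing can replace it. When distributed samples are observed passively, choosing among $M$ hypotheses can require communication polynomial in $M$ \cite{Sha14,BGM16}.

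This paper shows that bandits escape this obstacle, because the agents choose where to sample. For every class $\Fc$, it is enough to send across each edge of a spanning tree roughly the number of bits needed to name one member of $\Fc$. Under safety constraints the agents are no longer free to choose where to sample. We show that cooperation then still reduces regret, but can require exponentially more communication.

\textbf{Notation.} We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean norm. Throughout,
\[
n=NT,\qquad \ell=\lceil\log_2n\rceil,\qquad H=\lceil\log_2|\Fc|\rceil,\qquad m=\lceil n/H\rceil .
\]
To exclude trivial cases we take $N\ge2$, $n\ge4$ and $1\le H\le n$. The symbol $\Oc$ hides universal constants, and $\Ot,\tilde\Omega,\tilde\Theta$ also hide logarithmic factors.

\subsection{Problem formulation}

{\bf Decentralized Bandit.} The agents know a decision set $\Dc$ and a finite class $\Fc$ of \emph{models}. A model is a measurable map $f=(f^\rr,f^\cc):\Dc\to[-1,1]^2$, consisting of a mean reward and a mean side measurement. In round $t$, agent $i$ plays $x_{i,t}\in\Dc$ and observes a noisy version of $f_\ast(x_{i,t})$, where $f_\ast\in\Fc$ is unknown. Ordinary bandits have $f^\cc\equiv0$. Infinite classes are handled by covering (Assumption~\ref{as:noise}).

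{\bf Communication Model.} The agents are the nodes of a known connected graph of diameter $D$. At the end of a round, an agent may send a nonempty bit string to any of its neighbors. The \emph{communication cost} is the total length of all messages. Our algorithms use no shared randomness. Our lower bounds allow it, and they allow agents to signal by remaining silent.

{\bf Safety.} Each model $f$ comes with an arbitrary measurable safe set $\Ds(f)\subseteq\Dc$, for example $\{x:f^\cc(x)\le c\}$. An algorithm is \emph{$\delta$-safe} if, for every $f_\ast$, all of its actions lie in $\Ds(f_\ast)$ with probability at least $1-\delta$. The problem is \emph{unconstrained} if $\Ds(f)=\Dc$ for all $f$.

{\bf Goal.} Let $v_f=\max_{x\in\Ds(f)}f^\rr(x)$ and $\Delta_f(x)=|v_f-f^\rr(x)|$. On safe actions this is the usual gap. The absolute value ensures that unsafe actions earn no credit. The network regret is
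\[
R_T=\E\sum_{t=1}^T\sum_{i=1}^N\Delta_{f_\ast}(x_{i,t}).
\]
Our benchmark is $R^\ast_\delta(k)$, the minimax regret over $\Fc$ of a single $\delta$-safe agent who plays $k$ rounds with standard Gaussian noise. For unconstrained problems we write $R^\ast(k)$.

\subsection{Contributions}

\textbf{DHalve.} For every unconstrained class and every connected graph, we obtain
\[
R_T=\Ot\big(HR^\ast(\lceil NT/H\rceil)+\sqrt{HNT}+NDH\big)\quad\text{with}\quad\Ot(NH)\text{ bits in total}
\]
(Theorem~\ref{thm:main}). No convexity, smoothness or dimension bound is assumed. The leading term is the regret of a single optimal agent who makes all $NT$ plays but is restarted $H$ times.

\textbf{Lower bounds.} Some classes need $\tilde\Omega(NH)$ bits to avoid linear regret (Theorem~\ref{thm:bits}). On other classes, $N$ agents with \emph{unlimited} communication have regret $\tilde\Omega(H)$ times $R^\ast(NT)$ (Theorem~\ref{thm:parallel}). So, in the worst case over classes, further communication does not improve the factor $H$.

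\textbf{Safe-DHalve.} For arbitrary safe sets, we obtain regret $\Ot(HR^\ast_\delta(\lceil NT/H\rceil))$ plus a delay term, with $\Ot(NH\min\{|\Fc|,d_E\})$ bits (Theorem~\ref{thm:safe}). A single unknown constraint can force $\tilde\Omega(N|\Fc|)$ bits, even if the reward function is known (Theorem~\ref{thm:safelb}).

These results concern information and communication. The algorithms are not computationally efficient in general.

\subsection{Related works}

{\bf Decentralized Bandits.} Cooperation on graphs is well studied for finitely many arms \cite{MKR19,BLM24}, for linear rewards \cite{AT21}, and for adversarial losses \cite{QZC26}. For linear bandits with a server, $\Ot(Nd)$ communicated numbers suffice for optimal regret \cite{WHCW20}. Salgia and Zhao \cite{SZ23} prove upper and lower bounds in bits on the unit ball, and also treat sparse parameters. Amani et al.\ \cite{ALGY23} prove an $\Omega(Nd)$ lower bound for stochastic contexts. Theorem~\ref{thm:bits} is an analogue of these lower bounds. One-bit feedback for batched linear bandits is studied in \cite{LMJS26}. Beyond linearity, \cite{LLW24} treats smooth parametric models under growth conditions, and a small eluder dimension is known to permit few policy updates \cite{KSWY21}. Few updates do not imply few bits, since an update may read all the data. We know of no earlier bound on the number of bits for arbitrary classes that is polylogarithmic in $T$ and $|\Fc|$.

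{\bf General Function Classes.} For one agent, the decision-estimation coefficient \cite{FKQR21,FGH23} bounds the minimax regret from below at radius about $\sqrt{1/n}$, and from above at radius about $\sqrt{H/n}$. Our passage from $R^\ast(n)$ to $HR^\ast(n/H)$ is a loss of the same form. We borrow from the lower bounds of these papers the idea of running an algorithm on a fictitious reference model.

{\bf Safe Bandits.} The constraint model generalizes that of \cite{AAT19,PGBJ21,AT21}. The plan used for convex constraints in Section~\ref{sec:examples} shrinks an optimistic action toward a known safe one, as in \cite{HTA24}. We know of no earlier result showing that safety increases communication.

{\bf Tools.} The halving algorithm is classical \cite{Lit88}. It was applied to general single-agent bandits in \cite{AKS11}, and mistake bounds were turned into communication bounds for supervised learning in \cite{BBFM12}. Our random repetition counts follow Levin's work investment strategy (see \cite{Gol17}). We remove shared randomness by Newman's argument \cite{New91}. Lemma~\ref{lem:weak} is a variant of the distributed data processing inequality of \cite{BGM16}.

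\section{Decentralized Algorithms for General Classes}

The agents maintain a common set $V\subseteq\Fc$ of candidate models. Let $h_V:\Dc\to[-1,1]^2$ be its pointwise, coordinatewise lower median. The agents do not try to estimate $f_\ast$. They look for \emph{one} action at which $f_\ast$ is significantly above or below $h_V$. Such a finding takes $\Oc(\ell)$ bits to announce and eliminates half of $V$, so it occurs at most $H$ times. All other data are discarded. The difficulty is to conduct this search in parallel and with small regret. We use two assumptions.

\begin{assumption}[Noise]\label{as:noise}
Agent $i$ observes $f_\ast(x_{i,t})+\mathrm{bias}(x_{i,t})+\eta_{i,t}$, where each coordinate of the bias is at most $1/n$ in absolute value. Given the past and the actions of round $t$, the vectors $\eta_{i,t}$ are independent over $i$, and their coordinates are zero-mean and $1$-subGaussian.
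\end{assumption}

\begin{assumption}[Known safe action]\label{as:safe}
A known action $x_0$ belongs to $\Ds(f)$ for every $f\in\Fc$.
\end{assumption}

The bias allows $\Fc$ to be a $(1/n)$-cover of an infinite class in the supremum norm. In an unconstrained problem, $x_0$ is arbitrary.

\subsection{Information-sharing protocol}\label{sec:audit}

Fix a rooted spanning tree of depth at most $D$, and number the agents in depth-first preorder. Every subtree is then an interval of agents.

A \emph{reference} is any measurable $h:\Dc\to[-1,1]^2$. An \emph{audit} of $h$ is specified by a commonly known list of at most $n$ \emph{jobs} $(x,r)$, each meaning ``play $x$ a total of $r$ times''. It has three steps.

{\bf Play.} Write the $Q$ requested plays in a row, job after job. Agent $i$ performs the $i$-th block of $\lceil Q/N\rceil$ plays. Observations are clipped to $[-5\ell,5\ell]$ and rounded to multiples of $1/n$. An agent with nothing to do plays $x_0$. We call such plays \emph{idle}.

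{\bf Collect.} Messages travel from the leaves to the root. A job is tested by the lowest node whose subtree contains all of its plays. If its empirical mean differs from $h(x)$ by more than $5\sqrt{\ell/r}$ in some coordinate, that node raises an \emph{alarm}. The alarm names the job, the coordinate and the sign of the difference. Each node sends its parent the partial sums of the jobs that its subtree has only partly performed, and one alarm if it knows of any.

{\bf Announce.} The root broadcasts one alarm, or reports that there was none.

\begin{lemma}[Audits]\label{lem:audit}
An audit sends $\Oc(\ell)$ bits over each tree edge and causes $\Oc(ND)$ idle plays. With probability at least $1-n^{-3}$, the following hold for all audits completed within the horizon.
\begin{enumerate}
\item[(i)] Every alarm correctly states the strict sign of a coordinate of $f_\ast(x)-h(x)$.
\item[(ii)] If some job has $r\|f_\ast(x)-h(x)\|^2>200\ell$, then an alarm is announced.
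\end{enumerate}
\end{lemma}

\subsection{Plans}

Next we decide which actions to audit. Let $\kappa=1/(16\ell)$. For a reference $h$, actions $x_1,\dots,x_m$ and a model $f$, define
\[
e_t(f)=\|f(x_t)-h(x_t)\|^2,\qquad I_t(f)=\sum_{s\le t}e_s(f),\qquad \tau(f)=\min\{t:I_t(f)\ge\kappa\text{ or }t=m\}.
\]
Before step $\tau(f)$, the sequence can hardly distinguish $f$ from $h$.

\begin{definition}[Plan]
A \emph{$(\Gamma,\delta)$-plan} for $h$ is a random sequence $x_1,\dots,x_m$ such that, for every $f\in\Fc$,
\[
\E\sum_{t\le\tau(f)}\Delta_f(x_t)\le\Gamma,\qquad \Pb\big(x_t\notin\Ds(f)\text{ for some }t\le\tau(f)\big)\le\delta .
\]
The class is \emph{$(\Gamma,\delta)$-plannable} if every reference has such a plan. In unconstrained problems we omit $\delta$.
\end{definition}

A plan uses no real observations. One is obtained by feeding any single-agent algorithm artificial observations with mean $h$.

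\begin{lemma}[Plans from algorithms]\label{lem:plan}
Every class is $(3R^\ast_\delta(m)+2,\ 3\delta+n^{-4})$-plannable.
\end{lemma}

\subsection{Decentralized Halving}\label{sec:dhalve}

{\bf Stages.} Given a realized plan for $h$, let
\[
W(t)=\min_{v\in[-1,1]}\sum_{s\le t}|v-h^\rr(x_s)|.
\]
Split $[m]$ into \emph{stages}: the maximal intervals on which both $\lfloor\log_2t\rfloor$ and $\lfloor\log_2(1+W(t))\rfloor$ are constant. Since $W$ is nondecreasing and $W(m)\le m$, there are at most $2\ell+2$ stages.

{\bf Scripts.} The difference $f_\ast-h$ may be large at a few actions or small at many. Heavy-tailed repetition counts handle all cases at once. Independently of the plan, draw independent $L_t,U_t\in\{0,\dots,\ell\}$ for $t\in[m]$, with
\[
\Pb(L_t\ge j)=2^{-j},\qquad \Pb(U_t\le j)=2^{j-\ell}\qquad(0\le j\le\ell).
\]
Put $r_t=200\ell\cdot256\ell^2\cdot2^{L_t}$, so that $\bar r:=\E r_t=\Oc(\ell^4)$. Audit $(k,u)$ consists of the jobs $(x_t,r_t)$ with $t$ in stage $k$ and $U_t=u$. A \emph{script} is the list of these audits in lexicographic order.

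For each nonempty $V\subseteq\Fc$, the agents fix in advance a table of $n^{\Oc(1)}$ scripts for $h_V$ that represents this distribution (see Appendix~\ref{app:complete}). Hence a script, and a job within it, can be named with $\Oc(\ell)$ bits, however large $\Dc$ is.

\begin{algorithm}[ht]
\DontPrintSemicolon
$V\leftarrow\Fc$\;
\While{rounds remain and $V\ne\emptyset$}{
Start an \emph{epoch}: the root draws a uniform script from the table of $V$ and broadcasts its number\;
Run the audits of the script in order, with reference $h_V$, until an alarm is announced or the script ends\;
\If{an alarm reports action $x$, coordinate $a$ and sign $\sigma$}{$V\leftarrow\{f\in V:\sigma\cdot(f^a(x)-h_V^a(x))>0\}$\;}
}
Play $x_0$ in any remaining rounds\;
\caption{DHalve}\label{alg}
\end{algorithm}

{\bf Regret analysis.} Call index $t$ \emph{revealing} for $f$ if $r_te_t(f)>200\ell$. Call it \emph{live} for $f$ if no audit before its own contains a revealing index. By Lemma~\ref{lem:audit}, with high probability only indices that are live for $f_\ast$ are ever played. Apart from idle plays, the regret of an epoch is therefore at most $c_{f_\ast}$, where
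\[
c_f=\sum_{t\text{ live for }f}r_t\Delta_f(x_t).
\]
This quantity depends on the script but not on the noise. We bound it in two steps. First, any discrepancy that is noticeable in total becomes visible at a single action.

\begin{lemma}[Detection]\label{lem:detect}
Condition on the plan, and let $p_t$ be the probability that $t$ is revealing for $f$. Then $e_t(f)\le8p_t+1/n$. If $I_t(f)\ge\kappa/2$, then $[t]$ contains a revealing index with probability at least $1-n^{-4}$.
\end{lemma}

Second, the jobs of a stage are played in parallel and out of order. The agents thus go beyond step $\tau(f)$, where the plan promises nothing. The stages are designed to make this harmless.

\begin{lemma}[Influence of parallel play]\label{lem:cost}
A script built from a $\Gamma$-plan has $\E c_f=\Oc\big(\bar r(\Gamma+\sqrt m)\big)$ for every $f\in\Fc$.
\end{lemma}

These lemmas lead to our main result. All proofs for this part are in Appendix~\ref{app:main}.

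\begin{theorem}[Regret and communication of DHalve]\label{thm:main}
Let $\Fc$ be an unconstrained $\Gamma$-plannable class and let Assumption~\ref{as:noise} hold. On every connected graph, DHalve satisfies
\[
R_T=\Oc\Big(\ell^4\big(H\Gamma+\sqrt{HNT}\big)+\ell^2NDH\Big).
\]
It uses only the $N-1$ tree edges, and always sends at most $\Oc(H\ell^3)$ bits over each. For every class, one may take $\Gamma=3R^\ast(\lceil NT/H\rceil)+2$.
\end{theorem}

The graph enters only through the last term, which is polylogarithmic in $T$. Plans built directly can have $\Gamma$ much smaller than $R^\ast(m)$; see Section~\ref{sec:examples}.

\subsection{Lower bounds and comparison to state of the art}

In the next two theorems, $H$ is a free integer parameter and $|\Fc|\le2^H$. They are proved in Appendix~\ref{app:lower}.

\begin{theorem}[The bits are necessary]\label{thm:bits}
Let $40\ell\le H\le T$. There is an unconstrained class with $R^\ast(j)=\Oc(\ell T)$ for all $j\le NT$ and the following property. On any graph, an algorithm whose expected communication cost is at most $NH/(40\ell)$ on every model has $R_T\ge NT/4$ on some model.
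\end{theorem}

On this class DHalve has regret $\Ot(HT+\sqrt{HNT}+NDH)$. This is far below $NT$ when $N\gg H$ and $T\gg DH$.

\begin{theorem}[The factor $H$ is necessary]\label{thm:parallel}
Let $H\ge40\ell$ and $N\ge H^2$, and let $k$ be an integer with $10^5N\ell^2\le Hk\le NT$. There is an unconstrained class with $R^\ast(j)\le2k+1$ for all $j\le NT$ and the following property. Every $N$-agent algorithm, even with unlimited communication on the complete graph, has $R_T\ge10^{-6}Hk/\ell^2$ on some model.
\end{theorem}

When $k\ge ND+\sqrt{NT/H}$, DHalve has regret $\Ot(Hk)$ on this class, which matches the lower bound.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Algorithm & Class & Leading regret term & Communication\\
\midrule
DLUCB \cite{AT21} & linear & $d\sqrt{NT}$ & $dN^2TS$ numbers\\
RC-DLUCB \cite{AT21} & linear & $d\sqrt{NT}$ & $d^3N^{2.5}S$ numbers\\
DELB \cite{WHCW20} (server) & linear & $d\sqrt{NT}$ & $Nd$ numbers\\
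PLS \cite{SZ23} (server) & linear, unit ball & $d\sqrt{NT}$ & $Nd$ bits\\
DHalve & linear & $d\sqrt{NT}$ & $Nd$ bits\\
DHalve & any & $HR^\ast(m)+\sqrt{HNT}$ & $NH$ bits\\
\midrule
Safe-DLUCB \cite{AT21} & safe linear & $d\sqrt{NT}/\gamma$ & $dN^2TS$ numbers\\
Safe-DHalve & safe linear & $d\sqrt{NT}/\gamma$ & $Nd^2$ bits\\
Safe-DHalve & any, with any safe sets & $HR^\ast_\delta(m)$ & $NH\min\{|\Fc|,d_E\}$ bits\\
\bottomrule
\end{tabular}
\caption{Guarantees up to logarithmic factors and delay terms. Here $S$ is the accelerated mixing time of the graph, and $\gamma\le1$ is the safety margin of $x_0$.}\label{tab}
\end{table}

{\bf Comparison.} Table~\ref{tab} lists the closest algorithms. For linear rewards, DHalve matches the server-based bounds on any graph. Its guarantee is optimal in the worst case over classes, but not for each class. For $K$ unrelated arms, for instance, $H$ is of order at least $K$ and the specialized algorithm of \cite{WHCW20} is better. Unlike DLUCB, DHalve needs a fixed decision set.

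\section{Safe Decentralized Bandits}\label{sec:safe}

With safety constraints, going beyond step $\tau(f_\ast)$ is no longer acceptable. The agents must synchronize whenever some model could pass from undetected to unprotected. Safe-DHalve is Algorithm~\ref{alg} with a different choice of stages $(t_{k-1},t_k]$. Put $t_0=0$, and let $t_k$ be the least $t>t_{k-1}$ such that
\begin{equation}\label{eq:cuts}
t=m,\qquad\text{or}\qquad I_{t_{k-1}}(f)<\kappa/2\ \text{ and }\ I_t(f)\ge\kappa\ \text{ for some }f\in\Fc .
\end{equation}
The number of stages is controlled by the eluder dimension \cite{RV13}, which we use in its summed form (cf.\ \cite{AJZ23}):
\[
d_E=1+\sup_{x_1,\dots,x_m}\sum_{t=1}^m\min\Big\{1,\ \max_{f,g\in\Fc}\frac{\|f(x_t)-g(x_t)\|^2}{1+\sum_{s<t}\|f(x_s)-g(x_s)\|^2}\Big\}.
\]
Let $u_f$ be the indicator that some index $t$ is live for $f$ and has $x_t\notin\Ds(f)$.

\begin{lemma}[Safe scripts]\label{lem:safe}
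A script built from a $(\Gamma,\delta)$-plan with the stages \eqref{eq:cuts} has at most
\[
q:=\min\{|\Fc|+1,\ 256\ell d_E+5\}
\]
stages. For every $f\in\Fc$, it satisfies $\E c_f\le\bar r(\Gamma+1)$ and $\E u_f\le\delta+n^{-4}$.
\end{lemma}

\begin{theorem}[Regret and communication of Safe-DHalve]\label{thm:safe}
Let $\Fc$ be $(\Gamma,\delta)$-plannable and let Assumptions~\ref{as:noise} and~\ref{as:safe} hold. On every connected graph, Safe-DHalve is $(3H\delta+7n^{-3})$-safe, sends $\Oc(Hq\ell^2)$ bits over each tree edge, and satisfies
\[
R_T=\Oc\big(\ell^4H(\Gamma+1)+\ell NDHq\big).
\]
In particular, every class has a $(9H\delta+1/n)$-safe algorithm with this communication cost and regret $\Ot\big(HR^\ast_\delta(\lceil NT/H\rceil)+NDHq\big)$.
\end{theorem}

The extra factor $q$ cannot be removed in general.

\begin{theorem}[The price of safety]\label{thm:safelb}
Let $M\ge2$ be an integer, and let $A\ge1$ satisfy $AM\le NT$ and $N\ge3000A\ell$. There is a class of $M$ models, with a common reward function and safe sets $\{x:f^\cc(x)\le0\}$, such that:
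\begin{enumerate}
\item[(i)] $R^\ast_\delta(j)=\Oc(\ell NT/A)$ for $\delta=n^{-4}$ and all $j\le NT$;
\item[(ii)] on any graph, every $\frac1{10}$-safe algorithm with $R_T\le NT/10$ on all models has expected communication cost at least $10^{-6}NM/(A\ell)$ on some model.
\end{enumerate}
\end{theorem}

Take $A=C\ell^6$ and $T\ge C\ell^2DM$ for a large constant $C$. By (i) and Theorem~\ref{thm:safe}, Safe-DHalve has regret at most $NT/10$ and uses $\Ot(NM)$ bits. By (ii), this cost is optimal up to logarithms. So the worst-case cost of cooperation is $\tilde\Theta(N|\Fc|)$ bits with safety, against $\tilde\Theta(N\log|\Fc|)$ bits without it. The proofs are in Appendix~\ref{app:safe}.

\section{Examples}\label{sec:examples}

A plan only has to serve the models within constant distance of the reference. Optimism therefore gives plans with no $\log|\Fc|$ factor.

\begin{proposition}[Optimistic plans]\label{prop:opt}
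\textup{(a)} Every unconstrained class is $\sqrt{8md_E}$-plannable.

\textup{(b)} Let $\Dc$ be convex and compact. Suppose that all models are continuous, with $f^\rr$ concave, $f^\cc$ convex, $\Ds(f)=\{x:f^\cc(x)\le c\}$ and $f^\cc(x_0)\le c-\gamma$, where $\gamma>0$. Then the class is $\big((1+2/\gamma)\sqrt{8md_E},\,0\big)$-plannable.
\end{proposition}

The leading regret terms are then $\Ot(\sqrt{d_EHNT})$ and $\Ot((1+1/\gamma)\sqrt{d_EHNT})$, respectively. Appendix~\ref{app:examples} contains the proof, and the details of the first two examples below.

{\bf Structured linear bandits.} Let rewards be $\langle\theta_\ast,x\rangle$ with $\theta_\ast\in\Theta$, where $\Theta$ and $\Dc$ are compact subsets of the unit ball of $\mathbb R^d$. Then $d_E=\Ot(d)$, and $H$ is the logarithm of the size of a $(1/n)$-net of $\Theta$. For the full ball, DHalve has leading regret $\Ot(d\sqrt{NT})$ with $\Ot(Nd)$ bits. For $s$-sparse parameters, it has $\Ot(\sqrt{sdNT})$ with $\Ot(Ns)$ bits. Both are the centralized minimax rates over decision sets at long horizons \cite[Ch.~24]{LS20}. For $p\times p$ matrices of rank $k$, it has $\Ot(\sqrt{kp^3NT})$ with $\Ot(Nkp)$ bits.

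{\bf Safe linear bandits.} In the setting of \cite{AT21}, the constraint is $\langle\mu_\ast,x\rangle\le c$ and $c_0=\langle\mu_\ast,x_0\rangle<c$ is known. Safe-DHalve has regret $\Ot\big((1+\frac2{c-c_0})d\sqrt{NT}+NDd^2\big)$ with $\Ot(Nd^2)$ bits. The leading term is that of Safe-DLUCB, whose communication is linear in $T$.

{\bf The decision-estimation coefficient.} For an unconstrained class and $\lambda>0$, let
\[
{\rm dec}_\lambda=\sup_h\inf_p\max_{f\in\Fc}\E_{x\sim p}\big[\Delta_f(x)-\lambda\|f(x)-h(x)\|^2\big]\ge0 .
\]
This is the square-loss coefficient of \cite{FKQR21} with arbitrary references. Draw the plan i.i.d.\ from a distribution $p$ that is optimal within $1/m$. Since $I_{\tau(f)}(f)\le9$, Wald's identity gives $\Gamma\le m\,{\rm dec}_\lambda+9\lambda+1$. Hence DHalve has regret $\Ot(NT\,{\rm dec}_\lambda+\lambda H+\sqrt{HNT}+NDH)$. The first two terms have the form of the centralized Estimation-to-Decisions bound.

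\begin{remark}[Time-varying networks]
Suppose that the graph changes arbitrarily, but a flooded message always reaches every agent within $D$ rounds. After an audit, each agent tests the jobs that it performed alone. It then floods at most one alarm, together with its at most two partial sums. Every agent finishes the tests and selects the same alarm by a fixed rule. Script numbers are flooded as well. The regret and safety bounds of Theorems~\ref{thm:main} and~\ref{thm:safe} are unchanged. Links now carry $\Oc(N\ell)$ bits per round, for $\Oc(D)$ rounds per audit.
\end{remark}

\section{Conclusion}

We determined, up to logarithmic factors and in the worst case over function classes, how much communication cooperative bandits need. The answer is $\log|\Fc|$ bits per agent without constraints and $|\Fc|$ bits per agent with them. Three questions remain open: the optimal communication for each individual class, whether the product $Hd_E$ in the safe bound can be replaced by the sum, and which classes admit efficient implementations.

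\appendix

\section{Regret analysis of DHalve}\label{app:main}

We repeatedly use $m\le n\le2^\ell$, $e^{-3\ell}\le n^{-4}$ and $e^{-4.5\ell}\le n^{-6}$.

\subsection{Proof of Lemma~\ref{lem:audit}}

The plays of a subtree form an interval of the row, and so do the plays of a job. Hence at most two jobs have plays both inside and outside a given subtree. A partial sum is a multiple of $1/n$ of magnitude at most $5\ell n$, and an alarm has at most $4n$ possible values. So each tree edge carries $\Oc(\ell)$ bits. The first step has fewer than $N$ idle plays, and the other two steps last $\Oc(D)$ rounds.

The plays of a job are fixed when its audit begins. Given the past at that time, the sum of its $r$ noise terms in one coordinate exceeds $3\sqrt{\ell r}$ in absolute value with probability at most $2e^{-4.5\ell}\le2n^{-6}$. The same holds for a single play, with $r=1$. There are at most $n$ jobs in completed audits, $n$ plays, and two coordinates. So all these bounds hold with probability at least $1-8n^{-5}\ge1-n^{-3}$.

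On this event no observation is clipped, because $1+1/n+3\sqrt\ell\le5\ell$. Since $r\le n$, each empirical mean is within $3\sqrt{\ell/r}+2/n\le5\sqrt{\ell/r}$ of the corresponding coordinate of $f_\ast(x)$. This gives (i). In case (ii), some coordinate of $f_\ast(x)-h(x)$ exceeds $10\sqrt{\ell/r}$ in absolute value, so the job raises an alarm. \qed

\subsection{Proof of Lemma~\ref{lem:plan}}

Take a $\delta$-safe algorithm with worst-case regret at most $R^\ast_\delta(m)+1/3$. Run it on the observations $h(x_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussian vectors. Its actions are the plan. Call this law $\Pb_h$.

Fix $f$ and write $\tau=\tau(f)$. The event $\{t<\tau\}$ is determined by $x_1,\dots,x_t$. Let $\Pb'$ be the law under which observation $t$ has mean $f(x_t)$ if $t<\tau$, and mean $h(x_t)$ otherwise. The sequence $(x_1,\dots,x_\tau)$ has the same distribution under $\Pb'$ as in a real run on $f$. Moreover,
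\[
\ln\frac{d\Pb_h}{d\Pb'}=\sum_{t<\tau}\langle h(x_t)-f(x_t),\xi_t\rangle+\frac12I_{\tau-1}(f),\qquad I_{\tau-1}(f)<\kappa .
\]
Under $\Pb_h$, the sum is a martingale with conditionally Gaussian increments whose conditional variances add up to at most $\kappa$. So the left side exceeds $1$ with probability at most
\[
\exp\big(-(1-\kappa/2)^2/(2\kappa)\big)\le e^{-4\ell}\le n^{-4}.
\]
Thus every function $Z$ of $(x_1,\dots,x_\tau)$ with values in $[0,z]$ satisfies $\E_hZ\le e\,\E_fZ+zn^{-4}$. Apply this to the sum of the gaps, with $z=2m$, and to the indicator of an unsafe action, with $z=1$. \qed

\subsection{Proof of Lemma~\ref{lem:detect}}

Let $z_t=256\ell^2e_t(f)$. Index $t$ is revealing exactly when $2^{L_t}z_t>1$. If $z_t>2^{-\ell}$, the least $j\ge0$ with $2^jz_t>1$ is at most $\ell$, and $p_t=2^{-j}$ either equals $1$ or is at least $z_t/2$. If $z_t\le2^{-\ell}$, then $z_t\le1/n$. So in all cases
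\[
p_t=1\qquad\text{or}\qquad p_t\ge(z_t-1/n)/2 .
\]
Since $e_t(f)\le8$ and $e_t(f)\le z_t$, the first claim follows.

For the second claim we may assume $p_s<1$ for all $s\le t$. Then
\[
\sum_{s\le t}p_s\ge(128\ell^2\kappa-1)/2=(8\ell-1)/2\ge3\ell .
\]
By independence, $[t]$ has no revealing index with probability at most $e^{-3\ell}\le n^{-4}$. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}

Condition on the plan. Write $e_t=e_t(f)$ and $\tau=\tau(f)$, and let $(a,b]$ be the stage containing $\tau$. The event that $t$ is live does not depend on $L_t$. Therefore
\begin{equation}\label{eq:cost}
\E[c_f\mid\text{plan}]=\bar r\sum_{t=1}^m\Pb(t\text{ live})\,\Delta_f(x_t).
\end{equation}
If $b<m$, then $I_b(f)\ge\kappa$. By Lemma~\ref{lem:detect}, the indices $t>b$ then contribute at most $2mn^{-4}\le1$ to the sum. For $t\le b$ we use
\[
\Delta_f(x_t)\le|v_f-h^\rr(x_t)|+\sqrt{e_t}
\]
and treat the two terms separately.

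{\bf The first term.} Let $\Phi(t)=\sum_{s\le t}|v_f-h^\rr(x_s)|$. Since $\tau$ and $b$ lie in the same stage,
\[
b\le2\tau,\qquad W(b)\le2W(\tau)+1\le2\Phi(\tau)+1 .
\]
Let $v$ attain $W(b)$. The triangle inequality, summed over $[\tau]$, gives $\tau|v-v_f|\le W(b)+\Phi(\tau)$. Hence
\[
\Phi(b)\le W(b)+b|v-v_f|\le3W(b)+2\Phi(\tau)\le8\Phi(\tau)+3 .
\]
Since $I_{\tau-1}(f)<1$, Cauchy--Schwarz gives $\Phi(\tau)\le\sum_{t\le\tau}\Delta_f(x_t)+\sqrt m+2$.

{\bf The second term.} The indices $t\le a$ contribute at most $\sqrt m$, because $I_a(f)<1$. For the stage $(a,b]$, put $P=\sum_{a<t\le b}p_t$. By Lemma~\ref{lem:detect} and Cauchy--Schwarz,
\[
\sum_{a<t\le b}\sqrt{e_t}\le\sqrt{m(8P+1)} .
\]
If $P<4$, this is at most $6\sqrt m$.

Suppose $P\ge4$. For $u\in[\ell]$ let $\alpha_u=2^{u-1-\ell}$, which equals both $\Pb(U_t=u)$ and $\Pb(U_t<u)$. An index $t$ of the stage is live only if no other index $s$ of the stage is revealing and has $U_s<U_t$. So
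\[
\Pb(t\text{ live})\le2^{-\ell}+\sum_{u=1}^\ell\alpha_ue^{-\alpha_u(P-1)}\le\frac1n+2\int_0^\infty e^{-\alpha(P-1)}\,d\alpha\le\frac1n+\frac2{\sqrt P}.
\]
The middle step bounds term $u$ by twice the integral over $[\alpha_u/2,\alpha_u]$. As $\sqrt{e_t}\le3$, the stage contributes at most $3m/n+2\sqrt{9mP}/\sqrt P\le3+6\sqrt m$.

Altogether, the sum in \eqref{eq:cost} is at most $8\sum_{t\le\tau}\Delta_f(x_t)+\Oc(\sqrt m)$. Now take the expectation over the plan. \qed

\subsection{Completing the proof of Theorem~\ref{thm:main}}\label{app:complete}

The following statement serves both algorithms. The indicator $u_f$ was defined in Section~\ref{sec:safe}. It vanishes in unconstrained problems.

\begin{proposition}\label{prop:engine}
Suppose that for every reference the random script has at most $q$ stages, and that $\E c_f\le C$ and $\E u_f\le\delta'$ for all $f\in\Fc$. Then, for suitable tables, Algorithm~\ref{alg} is $(3H\delta'+4n^{-3})$-safe, sends $\Oc(Hq\ell^2)$ bits over each tree edge, and has $R_T=\Oc(H(C+1)+NDHq\ell)$.
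\end{proposition}

\begin{proof}
\emph{Tables.} Fix $V$ and draw independent scripts for $h_V$. We have $0\le c_f\le n^{\Oc(1)}$, $u_f\in\{0,1\}$ and $|\Fc|\le2^n$. By Hoeffding's inequality and a union bound, some sample of size $n^{\Oc(1)}$ has the following property for all $f\in\Fc$: the average of $c_f$ is at most $C+1$, and the average of $u_f$ is at most $\delta'+n^{-4}$. This sample is the table of $V$.

\emph{Number of epochs.} At most half of $V$ lies strictly on a given side of a median. So $V$ is empty after $H+1$ alarms. An epoch that finishes without an alarm uses at least $m$ plays, so there are at most $H$ such epochs. Hence at most $2H+1\le3H$ epochs are ever started. They contain $\Oc(Hq\ell)$ audits. Each broadcast of a script number takes $\Oc(\ell)$ bits per edge and $\Oc(D)$ rounds. Lemma~\ref{lem:audit} now gives the communication bound, and shows that there are $\Oc(NDHq\ell)$ idle plays. These are safe and cost at most $2$ each.

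\emph{The other plays.} On the event of Lemma~\ref{lem:audit}, part (i) keeps $f_\ast$ in $V$, so $V$ never becomes empty. Part (ii) ensures that only indices live for $f_\ast$ are played. On this event, the non-idle regret is therefore at most the sum of $c_{f_\ast}$ over the started epochs. Likewise, an unsafe play requires $u_{f_\ast}=1$ in some started epoch.

Given the past, each script is uniform in its table. So the sum has expectation at most $3H(C+1)$, and some epoch has $u_{f_\ast}=1$ with probability at most $3H(\delta'+n^{-4})$. The failure of the event adds at most $2n\cdot n^{-3}$ to the regret and $n^{-3}$ to the probability. Finally, use $H\le n$.
\end{proof}

Theorem~\ref{thm:main} follows from Proposition~\ref{prop:engine} with $q=2\ell+2$, Lemma~\ref{lem:cost}, the bound $H\sqrt m\le\sqrt{2Hn}$, and Lemma~\ref{lem:plan}. \qed

\section{Lower bounds without constraints}\label{app:lower}

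In all lower bounds the noise is standard Gaussian and there is no bias. In this appendix $f^\cc\equiv0$.

\subsection{Proof of Theorem~\ref{thm:bits}}

Let $\Dc=[H]\cup\{\pm1\}^H$, a disjoint union, and let $\epsilon=\sqrt{H/(4T)}\le1/2$. For $\theta\in\{\pm1\}^H$, define
\[
f_\theta^\rr(j)=\epsilon\theta_j\quad(j\in[H]),\qquad f_\theta^\rr(y)=\mathbf 1\{y=\theta\}\quad(y\in\{\pm1\}^H).
\]
A single agent can play each $j$ for $\lceil8\ell/\epsilon^2\rceil$ rounds, and then play the vector of empirical signs. Each sign is wrong with probability at most $e^{-4\ell}$. So the regret is $\Oc(\ell T)$ at every horizon up to $n$.

Now let $\theta$ be uniform. Consider first an isolated agent with $T$ rounds. The probability that it ever plays $\theta$ does not change if all actions in $\{\pm1\}^H$ return pure noise. After this change, the likelihood ratio with respect to the all-noise environment has second moment at most $e^{\epsilon^2T}=e^{H/4}$. In the all-noise environment, $\theta$ is played with probability at most $T2^{-H}$. By Cauchy--Schwarz and $T\le2^{H/40}$, the isolated agent plays $\theta$ with probability at most
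\[
\big(T2^{-H}e^{H/4}\big)^{1/2}\le2^{-0.3H}.
\]

Put $b=H/(10\ell)$. Label each bit received by agent $i$ with its round, sender and value. There are at most $(2n+1)^b\le2^{0.2H}$ incoming histories with at most $b$ bits. An isolated agent can guess one uniformly and imitate agent $i$, using the same randomness and noise. When the guess is right, it makes the same plays. Hence
\[
\Pb(\text{agent $i$ receives at most $b$ bits and plays }\theta)\le2^{0.2H}2^{-0.3H}\le1/4 .
\]
By Markov's inequality, a uniformly chosen agent receives more than $b$ bits with probability at most $1/4$. So with probability at least $1/2$ it never plays $\theta$, and then it loses at least $1/2$ per round. The regret, averaged over $\theta$, is at least $NT/4$. \qed

\subsection{Proof of Theorem~\ref{thm:parallel}}

The class below is easy for an agent that reacts to every observation, in the manner of the classical martingale that follows the signs of its own increments. Simultaneous plays cannot imitate such an agent.

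{\bf Construction.} The actions are the internal nodes and the leaves of a complete binary tree of depth $k$. A leaf is a string $y\in\{\pm1\}^k$, and the internal nodes above it are its prefixes $y_{<t}$. Put
\[
\epsilon=24\sqrt{\ell/k},\qquad\beta=4\epsilon\sqrt\ell=96\ell/\sqrt k .
\]
The hypotheses give $k\ge10^5\ell^2$, so $\epsilon\le\beta\le1/2$. Let $\chi$ assign a sign to every internal node. The \emph{score} of a leaf $y$ is $\sum_{t=1}^ky_t\chi(y_{<t})$. The leaf is \emph{good} if its score is at least $6\sqrt{\ell k}$. In the model $f_\chi$, an internal node $u$ has mean reward $\epsilon\chi(u)$, good leaves have mean $1$, and other leaves have mean $0$. Some leaf has score $k$, so the optimal value is $1$. The class will be $\{f_{\chi_1},\dots,f_{\chi_{2^H}}\}$ for assignments chosen in Step 3.

A single agent starts at the root, plays the current node once, and moves to the child given by the sign of the observation. The terms of the resulting score are i.i.d.\ signs with mean at least $\epsilon/2$, so the expected score is at least $12\sqrt{\ell k}$. By Hoeffding's inequality, the leaf is good with probability at least $1-e^{-18\ell}$. Playing it from then on gives regret at most $2k+1$, whatever $\chi$ is.

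Let
\[
B=\Big\lfloor\frac H{10\beta^2N}\Big\rfloor=\Big\lfloor\frac{Hk}{92160\,\ell^2N}\Big\rfloor\in[1,T],\qquad Q=NB .
\]
We show that, on average over the $2^H$ assignments, the agents play a good leaf in the first $B$ rounds with probability at most $1/2$. Every other action has gap at least $1/2$. The regret on some model is then at least $Q/4\ge10^{-6}Hk/\ell^2$.

{\bf Step 1: reduction to binary answers.} A \emph{query strategy} runs for $B$ rounds. In each round it names $N$ internal nodes, possibly with repetitions. For each named node $u$ it receives an independent sign with mean $\beta\chi(u)$. At the end it lists $Q$ leaves, and it \emph{wins} if one of them is good.

Such a strategy can simulate the agents. For an observation $o=\epsilon\chi(u)+\xi$, the law of $|o|$ does not depend on $\chi(u)$. Given $|o|$, the sign of $o$ has mean $\chi(u)\tanh(\epsilon|o|)$. When $|o|\le4\sqrt\ell$ we have $\tanh(\epsilon|o|)\le\beta$, so this sign can be produced by randomly flipping the answer to a query. The case $|o|>4\sqrt\ell$ has probability at most $2n^{-6}$. Plays of leaves are answered with pure noise and added to the list. This is exact until a good leaf is played.

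So it suffices to show that every query strategy wins with average probability at most $1/2-2n^{-5}$. We may restrict attention to deterministic strategies.

{\bf Step 2: a uniformly random $\chi$.} Suppose that all signs $\chi(u)$ are independent and uniform. Given any sequence of answers they remain independent. Let $\mu(u)$ denote their conditional means. An answer $\sigma$ at $u$ changes $\mu(u)$ by
\[
\frac{\beta\sigma(1-\mu(u)^2)}{1+\beta\sigma\mu(u)},
\]
and leaves the other means unchanged. Reveal the $N$ answers of a round one at a time. The resulting changes $\zeta_1,\dots,\zeta_N$ are martingale differences bounded by $2\beta$.

During the round, the conditional mean of the score of $y$ changes by $\sum_ja_j(y)\zeta_j$. Here $a_j(y)=y_t$ if the $j$-th named node is $y_{<t}$, and $a_j(y)=0$ if that node is not above $y$. The vector $a(y)$ is determined by the deepest named node above $y$ and the direction that $y$ takes there. So it has at most $2N+1$ possible values, all known at the start of the round.

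By Azuma's inequality, each such sum exceeds $6\beta\sqrt{N\ell}$ with probability at most $e^{-4.5\ell}\le n^{-6}$. Hence, with probability at least $1-3n^{-5}$, every leaf ends with conditional mean score at most
\[
6B\beta\sqrt{N\ell}\le\frac{6H\sqrt{\ell k}}{960\,\ell\sqrt N}\le3\sqrt{\ell k},
\]
where we used $N\ge H^2$. In that case Hoeffding's inequality shows that each listed leaf is good with conditional probability at most $e^{-4.5\ell}$. So every strategy wins against a uniform $\chi$ with probability at most $4n^{-5}$.

{\bf Step 3: reduction to $2^H$ models.} A \emph{record} $\omega$ consists of nodes $u_1,\dots,u_Q$, answers $\sigma_1,\dots,\sigma_Q$, and $Q$ leaves. There are at most $2^{3kQ}\le2^{3n^2}$ records. Define
\[
\Lambda_\omega(\chi)=\prod_{j=1}^Q\big(1+\beta\sigma_j\chi(u_j)\big),\qquad
G_\omega(\chi)=\Lambda_\omega(\chi)\,\mathbf 1\{\Lambda_\omega(\chi)\le2^{H/4}\}\,\mathbf 1\{\text{a listed leaf is good for }\chi\}.
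\]
Draw $\chi_1,\dots,\chi_{2^H}$ independently and uniformly. For a fixed $\omega$, Hoeffding's inequality shows that
\begin{equation}\label{eq:code}
2^{-H}\sum_iG_\omega(\chi_i)\le\E_\chi G_\omega(\chi)+0.1
\end{equation}
fails with probability at most $\exp(-0.02\cdot2^{H/2})$. Since $2^{H/2}\ge n^{20}$, some choice of the $\chi_i$ satisfies \eqref{eq:code} for all records at once. Fix this choice.

A deterministic strategy, which may depend on this choice, has $2^Q$ possible records. Under $\chi$, record $\omega$ has probability $2^{-Q}\Lambda_\omega(\chi)$. The mean of $\Lambda_\omega(\chi)$ under this law is $(1+\beta^2)^Q\le e^{H/10}$. So $\Lambda_\omega(\chi)>2^{H/4}$ with probability at most $e^{H/10}2^{-H/4}\le0.1$. By \eqref{eq:code} and Step 2, the average winning probability is at most
\[
0.1+\sum_\omega2^{-Q}\big(\E_\chi G_\omega(\chi)+0.1\big)\le0.2+4n^{-5}\le1/2-2n^{-5},
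\]
where the sum is over the records of the strategy. \qed

\section{Safe-DHalve and the price of safety}\label{app:safe}

\subsection{Proof of Lemma~\ref{lem:safe} and Theorem~\ref{thm:safe}}

{\bf Cost and safety.} Condition on the plan and let $\tau=\tau(f)$. We claim that, with probability at least $1-n^{-4}$, no index beyond $\tau$ is live. This is trivial if $\tau=m$. Otherwise $I_\tau(f)\ge\kappa$. Let $t_{k-1}<\tau\le t_k$. Either $I_{t_{k-1}}(f)\ge\kappa/2$, or $f$ itself satisfies \eqref{eq:cuts} at $\tau$, in which case $t_k=\tau$. In both cases some stage ends at an index $t'\le\tau$ with $I_{t'}(f)\ge\kappa/2$.

By Lemma~\ref{lem:detect}, $[t']$ contains a revealing index with probability at least $1-n^{-4}$. Then no index beyond $t'$ is live, which proves the claim. The bound on $\E u_f$ follows at once. The bound on $\E c_f$ follows from \eqref{eq:cost}, which holds for any choice of stages.

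{\bf Number of stages.} Suppose that there are $K$ stages. For $k<K$, let $f_k$ be a model that satisfies \eqref{eq:cuts} at $t_k$. Since $I_{t_k}(f_k)\ge\kappa$, it cannot serve again at a later stage. So $K\le|\Fc|+1$.

For the other bound, assume $K>5$ and let $g=f_{K-1}$. Then $I_{t_{K-2}}(g)<\kappa/2$. Hence all but at most three of the first $K-2$ stages have $\sum_te_t(g)\le\kappa/8$, where the sum is over the stage. Let $k$ be such a stage. The corresponding sum for $f_k$ exceeds $\kappa/2$, so the triangle inequality gives
\[
\sum_{t_{k-1}<t\le t_k}\|f_k(x_t)-g(x_t)\|^2\ge\big(\sqrt{\kappa/2}-\sqrt{\kappa/8}\big)^2=\kappa/8 .
\]
For $t\le t_k$, the minimality of $t_k$ gives $I_{t-1}(f_k)<\kappa$. Therefore $\sum_{s<t}\|f_k(x_s)-g(x_s)\|^2\le4\kappa\le1$. So stage $k$ contributes at least $\kappa/16$ to the sum that defines $d_E$. It follows that $K-5\le16d_E/\kappa=256\ell d_E$. This proves the lemma.

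{\bf The theorem.} Apply Proposition~\ref{prop:engine} with $C=\bar r(\Gamma+1)$ and $\delta'=\delta+n^{-4}$. For the last sentence of the theorem, use Lemma~\ref{lem:plan} and the bound $3H(3\delta+n^{-4})+7n^{-3}\le9H\delta+1/n$. \qed

\subsection{Weak signals need many bits}

\begin{lemma}\label{lem:weak}
Let $X_1,\dots,X_N$ be independent vectors, each with law $\mathcal N(\nu,\mathbf I)$ under $\Pb$ and $\mathcal N(\nu',\mathbf I)$ under $\Pb'$, where $\|\nu-\nu'\|\le s\le1/4$. Let $\Pi$ be a function of $(X_1,\dots,X_N)$ that takes at most $K$ values, and whose level sets are products $R_1\times\dots\times R_N$. Then the laws of $\Pi$ satisfy
\[
{\rm KL}(\Pb_\Pi\,\|\,\Pb'_\Pi)\le16s^2\ln K+2Ne^{-1/(8s^2)}.
\]
\end{lemma}

\begin{proof}
The right side increases with $s$, so assume $\|\nu-\nu'\|=s>0$. The likelihood ratio of $X_i$ is $\Lambda_i=e^{sZ_i-s^2/2}$, where $Z_i$ is standard Gaussian under $\Pb$. For the level set selected by $\Pi$, let
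\[
p_i=\Pb(X_i\in R_i),\qquad a_i=\ln(1/p_i),\qquad\rho_i=\Pb'(X_i\in R_i)/p_i .
\]
By the product structure, $\rho_i=\E[\Lambda_i\mid\Pi]$, so $\E\rho_i=1$. Also, $\E\sum_ia_i$ is the entropy of $\Pi$, which is at most $\ln K$. We have
\[
{\rm KL}(\Pb_\Pi\,\|\,\Pb'_\Pi)=\sum_i\E[\rho_i-1-\ln\rho_i]\le\sum_i\E\big[(\ln\rho_i)^2+2(\rho_i-2)_+\big].
\]
The inequality uses $\rho-1-\ln\rho\le(\ln\rho)^2$ for $\rho\le3$, and $\rho-1\le2(\rho-2)$ for $\rho>3$. By Jensen's inequality,
\[
\E(\rho_i-2)_+\le\E(\Lambda_i-2)_+\le\Pb'(\Lambda_i>2)\le e^{-1/(8s^2)} .
\]
It remains to show that $|\ln\rho_i|\le4s\sqrt{a_i}$. We drop the index $i$.

Suppose $p\le1/2$. The function $\psi(\lambda)=\ln\E[e^{\lambda Z}\mid X\in R]$ is convex, vanishes at $0$, and is at most $\lambda^2/2+a$. Evaluate it at $\pm\sqrt{2a}$ and note that $\sqrt{2a}>s$. Convexity gives $|\psi(s)|\le s\sqrt{2a}$. So $|\ln\rho|=|\psi(s)-s^2/2|\le4s\sqrt a$.

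Suppose $p>1/2$. By Cauchy--Schwarz,
\[
|\rho-1|=\frac{|{\rm Cov}(\Lambda,\mathbf 1\{X\in R\})|}p\le\sqrt{(e^{s^2}-1)\frac{1-p}p}\le\min\{1/2,\ 2s\sqrt a\}.
\]
Here we used $e^{s^2}-1\le2s^2$ and $(1-p)/p\le\min\{1,2a\}$. So $|\ln\rho|\le2|\rho-1|\le4s\sqrt a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:safelb}}

{\bf Construction.} The actions form a corridor $\Dc=\{0,\dots,M\}$, with $x_0=0$. In every model the reward is $\mathbf 1\{x=M\}$. Let $\epsilon=\sqrt{AM/n}\le1$. Put $f_M^\cc\equiv-1$, and for $J\in[M-1]$ put
\[
f_J^\cc(x)=\begin{cases}-1,&x<J,\\-1+\epsilon,&x=J,\\1,&x>J.\end{cases}
\]
In model $J$ the actions beyond $J$ are unsafe, and the only warning is a weak signal at $J$. Write $\Pb_J$ for the law under $f_J$.

{\bf Part (i).} A single agent visits $1,\dots,M-1$ in order and plays each action $\lceil32\ell/\epsilon^2\rceil$ times. If the mean side measurement exceeds $-1+\epsilon/2$, it stays at that action forever. If this never happens, it plays $M$ from then on. Each test errs with probability at most $e^{-4\ell}\le n^{-4}$. So the agent is $n^{-4}$-safe, and its regret is $\Oc(M\ell/\epsilon^2)=\Oc(\ell n/A)$.

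{\bf Part (ii): a position that is crossed cheaply.} Let $C$ be the expected communication cost under $\Pb_M$. Let $\sigma_J$ be the first round in which some agent plays an action $\ge J$, with $\sigma_J=\infty$ if there is none. Put
\[
w=\frac{8T}{M-1},\qquad b=\frac{80C}{M-1}.
\]
Let $\mathcal E_J$ be the event that $\sigma_{J+1}\le\min\{T,\sigma_J+w\}$ and that at most $b$ bits are sent in rounds $\sigma_J,\dots,\sigma_{J+1}-1$.

Under $\Pb_M$, the regret is $n$ if nobody plays $M$. So, with probability at least $0.8$, we have $\sigma_M\le T$ and at most $10C$ bits are sent. The intervals $[\sigma_J,\sigma_{J+1})$ are disjoint. On this event, each of the two limits $w$ and $b$ is therefore exceeded for at most $(M-1)/8$ values of $J$. Hence some $J\in[M-1]$ has $\Pb_M(\mathcal E_J)\ge0.8\cdot\frac34=0.6$. Fix this $J$. On $\mathcal E_J$ an action beyond $J$ is played, so safety gives $\Pb_J(\mathcal E_J)\le0.1$.

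{\bf A short record of the crossing.} Let $X_i$ be the vector of side measurements that agent $i$ would receive at its first $\lfloor w\rfloor$ plays of $J$. Let $Y$ collect all other noise and all randomness of the algorithm. The law of $Y$ is the same under $\Pb_M$ and $\Pb_J$. Up to the first play beyond $J$, the run is the same function of $(Y,X_1,\dots,X_N)$ in both models. The means of $X_i$ in the two models are at squared distance
\[
\epsilon^2\lfloor w\rfloor\le s^2:=16A/N\le1/(32\ell).
\]

Condition on $Y$. This fixes $\sigma_J$ and everything that happens before that round. If $\sigma_J=\infty$, let $\Pi$ be empty. Otherwise, scan the rounds from $\sigma_J$ onward. In each round, scan first the actions of agents $1,\dots,N$, and then the bits that they send, in a fixed order. Record each bit with its round, sender, receiver and value. Stop at the first of the following:
\begin{enumerate}
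\item an action beyond $J$ is met, in which case record its agent and round;
\item $\lfloor b\rfloor+1$ bits have been recorded;
\item the actions of round $\min\{T,\sigma_J+\lfloor w\rfloor\}$ have been scanned.
\end{enumerate}
Call the record $\Pi$. The event $\mathcal E_J$ occurs exactly when the scan stops for the first reason. The number $K$ of possible records is at most $(2N^2T+1)^{b+1}(n+1)$, so $\ln K\le4\ell(b+1)$.

During the scan, the behavior of agent $i$ is a function of $X_i$ and of the messages recorded in earlier rounds. By induction along the scan, $\Pi=\pi$ holds exactly when each agent, given the messages in $\pi$, behaves as $\pi$ prescribes. This includes staying silent, and not playing beyond $J$, wherever $\pi$ says so. So the level sets of $\Pi$ are products.

{\bf Conclusion.} Apply Lemma~\ref{lem:weak} for each value of $Y$, and then the data processing inequality. Writing ${\rm kl}$ for the binary divergence, we get
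\[
0.75\le{\rm kl}(0.6,0.1)\le16\cdot\frac{16A}N\cdot4\ell(b+1)+2Ne^{-4\ell}\le\frac{1024A\ell(b+1)}N+0.05 .
\]
Thus $b+1\ge N/(1500A\ell)$. Since $N\ge3000A\ell$, we get $b\ge N/(3000A\ell)$. Finally, $C=b(M-1)/80\ge10^{-6}NM/(A\ell)$. \qed

\section{Details for the examples}\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:opt}}

The plans are deterministic. At step $t$, let $\mathcal C_t=\{f\in\Fc:I_{t-1}(f)<\kappa\}$. If $\mathcal C_t$ is empty, put $x_t=x_0$ and $w_t=0$. Otherwise, let $g\in\mathcal C_t$ maximize $v_g$, and let $x'$ be an optimal safe action of $g$. In case (a), put $x_t=x'$. In case (b), put $x_t=x_0+\alpha(x'-x_0)$, where $\alpha\in[0,1]$ is the largest value for which this action is safe for all of $\mathcal C_t$. Let
\[
w_t=\max_{f,f'\in\mathcal C_t}\|f(x_t)-f'(x_t)\| .
\]
We have $w_t^2\le8$. Any two models in $\mathcal C_t$ satisfy $\sum_{s<t}\|f(x_s)-f'(x_s)\|^2\le4\kappa\le1$. So $w_t^2$ is at most $8$ times the $t$-th term in the definition of $d_E$. By Cauchy--Schwarz, $\sum_tw_t\le\sqrt{8md_E}$.

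Fix $f$ and $t\le\tau(f)$. Then $f\in\mathcal C_t$, so $x_t$ is safe for $f$, and
\[
\Delta_f(x_t)\le v_g-f^\rr(x_t)\le v_g-g^\rr(x_t)+w_t .
\]
In case (a), $v_g=g^\rr(x_t)$, and we are done. In case (b), concavity gives $v_g-g^\rr(x_t)\le2(1-\alpha)$. If $\alpha<1$, some model in $\mathcal C_t$ has constraint value exactly $c$ at $x_t$. Convexity gives $g^\cc(x_t)\le c-(1-\alpha)\gamma$, so $1-\alpha\le w_t/\gamma$. Hence $\Delta_f(x_t)\le(1+2/\gamma)w_t$. \qed

\subsection{Linear classes}

Let both coordinates of every model be linear, with parameters and actions in the unit ball. Put $\mathbf A_t=\frac14\mathbf I+\sum_{s<t}x_sx_s^\top$. For $\|a\|\le2$,
\[
\langle a,x_t\rangle^2\le\|a\|_{\mathbf A_t}^2\|x_t\|^2_{\mathbf A_t^{-1}}\le\Big(1+\sum_{s<t}\langle a,x_s\rangle^2\Big)\|x_t\|^2_{\mathbf A_t^{-1}} .
\]
The elliptical potential lemma \cite[Lemma~11]{APS11} states that
\[
\sum_{t\le m}\min\{1,\|x_t\|^2_{\mathbf A_t^{-1}}\}\le2\ln\frac{\det\mathbf A_{m+1}}{\det\mathbf A_1}.
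\]
Applying these two bounds to each coordinate gives $d_E\le1+4d\ln(1+4m/d)$.

For the safe linear problem, we may assume $n\ge2/(c-c_0)$, since otherwise always playing $x_0$ meets the claimed bound. Take $\theta$ from a $(1/n)$-net of the unit ball. Take $\mu$ from a $(1/n)$-net of $\{\mu:\|\mu\|\le1,\ \langle\mu,x_0\rangle=c_0\}$ that is contained in this set. Give the model $(\theta,\mu)$ the safe set $\{x\in\Dc:\langle\mu,x\rangle\le c-1/n\}$. Then $H=\Oc(d\ell)$, and Proposition~\ref{prop:opt}(b) applies with $\gamma=(c-c_0)/2$.

Let $f_\ast$ be a model within $1/n$ of $(\theta_\ast,\mu_\ast)$ in each parameter. Every action that is safe for $f_\ast$ is truly safe. Moving the true optimal action toward $x_0$ by a fraction $2/(n(c-c_0))$ of the distance makes it safe for $f_\ast$. So the true regret exceeds the regret with respect to $f_\ast$ by at most $4/(c-c_0)+2$. Theorem~\ref{thm:safe} now gives the bounds stated in Section~\ref{sec:examples}.

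\end{document}
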